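# On the Optimal Convergence Rate of the Box Gaussian Mixture Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Box Gaussian Mixture Approximation (BGMA) cuts a Gaussian into boxes along $d$ whitened coordinates and replaces each piece by the Gaussian with the same weight, mean and covariance. We ask where the walls should be placed. With $M$ equal boxes, expectations of smooth functions converge at best like $M^{-4/d}$. We consider all box partitions that at least halve the standard deviations in the split coordinates. We prove that the supremum of the attainable exponents, for test functions with bounded derivatives of all orders, is exactly $4/d+4/3$. It is approached by boxes that are widest at the mode and shrink like the $3/4$ power of the marginal density, until they are coarsened in the far tails. Small corrections of these widths cancel the errors to any prescribed order. For product partitions, and hence for $d=1$, we find the optimal exponent for every number $r$ of derivatives: it is $\frac1d\min\{r,16r/(3r+4)\}$. The limit is caused by the shape of the cells: for $d\ge2$, convex polyhedra attain the exponent $r/d$ for every $r$.**

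***Index Terms*—Convergence rate, Filtering theory, Gaussian mixture, Gaussian splitting, Moment matching**

## I. Introduction

Consider a state that evolves linearly and is measured nonlinearly,

$$x_k=\mathrm F_{k-1}x_{k-1}+w_{k-1},\qquad y_k=g_k(x_k)+v_k, \tag{1}$$

where $x_k\in\mathbb R^n$ and the nonlinear part of $g_k$ depends on $d\le n$ coordinates. A Gaussian mixture filter [1] represents the prior and the posterior by Gaussian Mixtures (GMs). Before an update, it splits wide components into narrow ones.

Ali-Löytty [2] introduced the Box Gaussian Mixture Approximation (BGMA) for this step. The $d$ coordinates are whitened and cut by a uniform grid, and every box is replaced by its moment-matched Gaussian. He proved that BGMA, and the filter built on it, converge weakly. His formulas for the components remain valid when the walls are moved. This raises a question that we have not found in the literature: *where should the walls be placed, and how accurate can $M$ boxes be?*

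Other splitting methods use binomial weights [3] or optimize the parameters of the mixture [4], [5]. The best approximation by location mixtures with free parameters is studied in [6], and for a fixed component variance it can converge faster than any power of $M$. Such mixtures do not come from a partition, and our lower bounds do not apply to them. Darijani et al. [7] match moments on the simplices of a triangulated domain and obtain a bound on the Kullback–Leibler divergence that does not depend on the mesh.

The closest theory of optimal cells is quantization [8], [9], which keeps the weight and the mean of each cell. There the weak error has order $M^{-2/d}$, and optimal cells are smallest where the density is largest. The errors of different cells cannot cancel, because a convex test function gives them all the same sign. For BGMA, adding the absolute errors of the boxes suggests the analogous rate $M^{-4/d}$.

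Our main result is that the optimal exponent is larger. Among box partitions that at least halve the standard deviations, the supremum of the exponents for smooth test functions is

$$\frac4d+\frac43$$

(Theorem 10 and Corollary 11). The gain of $4/3$ does not decay with the dimension. It comes from cancellation between boxes, and it requires a grading opposite to that of quantization. The lower bound allows boxes that are staggered, elongated or unbounded.

We also determine the optimal exponent of product partitions at every finite smoothness (Theorem 12). For $d\ge2$ we show that convex cells remove the limit on the exponent (Theorem 13). All results are asymptotic, and the lower bounds concern the splitting step.

We use three classical ideas. The expansion of the error of one cell is of the kind behind Sheppard's corrections [10]. The widths are corrected order by order, as in the theory of modified equations [11]. The lower bound counts sign changes in the manner of Karlin and Novikoff [12].

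Section II defines the approximation and computes the error of one interval. Section III constructs the graded partition, and Section IV proves the lower bound. Section V combines them into the convergence results. Section VI treats convex cells, and Section VII treats one prediction and one update. The appendices contain the inequalities for truncated Gaussians.

## II. Gaussian Mixture of a Partition

In this section we define the approximation for an arbitrary partition and study a single interval.

Let $\phi$ be the standard normal density on $\mathbb R$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\phi_d$. After the change of variables in [2, Thm. 17], BGMA splits $\gamma$ and leaves $n-d$ independent standard normal coordinates untouched. We therefore work with $\gamma$.

Test functions belong to $C_b^\infty$, the smooth functions that are bounded together with every derivative. We put $\|f\|_r=\max_{|\nu|\le r}\sup|\partial^\nu f|$ for integers $r\ge0$. The letters $c,C$ denote positive constants that depend only on $d$, $r$ and fixed auxiliary parameters. Partitions are finite and are understood up to null sets.

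*Definition 1 (GM of a partition):* For a cell $B$, let $\alpha_B=\gamma(B)>0$ and let $X_B$ have the law $\gamma$ conditioned on $B$. Let $G_B\sim\mathrm N(\mu_B,\Sigma_B)$ have the same mean and covariance as $X_B$. The GM of a partition $P$ is $\gamma_P=\sum_{B\in P}\alpha_B\mathrm N(\mu_B,\Sigma_B)$. Its errors are

$$e_B(f)=\alpha_B\big(\mathrm Ef(X_B)-\mathrm Ef(G_B)\big),\qquad e_P=\sum_{B\in P}e_B,\qquad \mathcal E_r(P)=\sup_{\|f\|_r\le1}|e_P(f)|.$$

In particular, $\mathcal E_0$ is the $L^1$, or Lissack–Fu, distance between the densities.

A *box* is a product of $d$ intervals, bounded or not. For a box, both $X_B$ and $G_B$ have independent coordinates. The partition with one cell has no error and splits nothing, so some reduction of the covariance must be required.

*Definition 2 (Admissible partition):* A partition is admissible if $\Sigma_B\le\frac14\mathrm I$ for every cell. For $0\le\theta<1$, the class $\mathcal P(M,\theta)$ consists of the admissible partitions into at most $M$ boxes with the following property: the boxes for which some coordinate of $G_B$ has standard deviation above $M^{-\theta/d}$ have total weight at most $M^{-6}$. We put

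$$\beta(\theta)=\frac4d+\frac43(1-\theta). \tag{2}$$

Thus $\theta$ prescribes how narrow the components must be, and $\theta=0$ requires only admissibility.

For an interval $I$ we write $\sigma_I^2$ for the variance of $X_I$, $\kappa_I$ for its third central moment, and $\xi_I$ for the distance from $I$ to $0$. We omit the index when possible. We use three facts about a log-concave density with mean $0$ and variance $1$. Its maximum lies in $[1/8,1]$, and its mass outside $[-t,t]$ is at most $e^{1-t}$ [13]. Its modes lie in $[-\sqrt3,\sqrt3]$ [14].

*Lemma 3 (Truncated Gaussian):* Let $x_I$ be the point of the closure of $I$ nearest to $0$. Then

$$\sigma\asymp\frac{\alpha}{\phi(\xi)}\asymp\min\Big\{|I|,\frac1{1+\xi}\Big\},\qquad|\mu-x_I|\le\sqrt3\,\sigma, \tag{3}$$

$$\mathrm E(X-\mu)^4\le C\sigma^4,\qquad|\kappa|\le C(1+\xi)\sigma^4, \tag{4}$$

$$|e_I(f)|\le C\alpha(1+\xi)\sigma^r\|f\|_r\qquad(0\le r\le4). \tag{5}$$

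*Proof:* The density of $X$ is log-concave, with mode $x_I$ and maximum $\phi(\xi)/\alpha$. Also $\int_0^\ell e^{-\xi t-t^2/2}\,\mathrm dt\asymp\min\{\ell,1/(1+\xi)\}$. Together with the facts above, this gives (3) and the first part of (4).

If $(1+\xi)|I|\ge1$, then $(1+\xi)\sigma\ge c$, and the bound $|\kappa|\le C\sigma^3$ suffices. Otherwise the density of $X$ is $|I|^{-1}\big(1+O((1+\xi)|I|)\big)$ on $I$. The uniform law has zero third central moment, so $|\kappa|\le C(1+\xi)|I|^4$. This proves (4). Taylor's formula at $\mu$ gives (5). □

*Lemma 4 (Error of a short interval):* Let $r\ge5$ and $0<h\le1/(1+|x|)$. Then

$$e_{[x,x+h]}(f)=\phi(x)\sum_{m=5}^rh^m(\mathcal L_mf)(x)+O\big(\phi(x)h^{r+1}(1+|x|)^C\|f\|_r\big).$$

Here $\mathcal L_m$ is a combination of $\partial^3,\dots,\partial^{m-1}$ with polynomial coefficients, and

$$\mathcal L_5=\frac{4x\,\partial^3-\partial^4}{2880}. \tag{6}$$

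*Proof:* Write $X=x+hU$ and $G=x+hV$. The density of $U$ on $[0,1]$ is proportional to $e^{-su-tu^2/2}$, with $s=xh$ and $t=h^2$. The functions

$$m_k(s,t)=(\mathrm EU^k-\mathrm EV^k)\int_0^1e^{-su-tu^2/2}\,\mathrm du$$

are smooth, and they vanish for $k\le2$. By Taylor's formula,

$$e_{[x,x+h]}(f)=\phi(x)\sum_{k=3}^{r-1}h^{k+1}m_k(xh,h^2)\frac{f^{(k)}(x)}{k!}+O\big(\phi(x)h^{r+1}\|f\|_r\big).$$

The uniform law on $[0,1]$ has third cumulant $0$ and fourth cumulant $-1/120$. Hence $m_3(0,0)=0$, $\partial_sm_3(0,0)=1/120$ and $m_4(0,0)=-1/120$. Expanding each $m_k(xh,h^2)$ in powers of $h$ proves the lemma. □

*Corollary 5 (Equal boxes):* Let $P_N$ be the partition of [2, Def. 16], which has $(2N^2+1)^d$ boxes and grid spacing $1/N$. Then

$$N^4e_{P_N}(f)\longrightarrow\frac1{960}\sum_{j=1}^d\int\partial_j^4f\,\mathrm d\gamma .$$

*Proof:* For $d=1$, apply Lemma 4 with $r=5$ on $|x|\le N/2$. The remaining intervals have exponentially small weight. Since $\int xf'''\phi=\int f''''\phi$, the Riemann sum gives $e_{P_N}(f)=\frac1{960}N^{-4}\int f''''\phi+O(N^{-5}\|f\|_5)$. For general $d$, replace one factor of $\gamma$ at a time. □

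Restricting the grid to the cube $[-\log N,\log N]^d$ does not change this limit, and it gives the rate $M^{-4/d+o(1)}$ in the number of boxes.

## III. Algorithm of the Graded Partition

In this section we construct the partition. To see the idea, let the interval at $x$ have width $h(x)$. By (6), the leading error is proportional to $\int h^4\phi\,(4xf'''-f'''')$. Take

$$h=\delta\omega,\qquad\omega(x)=e^{-3x^2/8}.$$

Then the integrand is a constant multiple of $(e^{-2x^2}f''')'$, and the integral vanishes for every $f$. The skewness of the pieces cancels their negative kurtosis.

Step 1 of Algorithm 1 extends this cancellation to higher orders. Step 2 stops the refinement where the weights are too small to matter.

---

**Algorithm 1** Graded box partition

Given $r\ge5$, a small $\delta>0$ and a tolerance $\varepsilon\in[\delta^r,\delta^4]$, put $R=(\log\frac1\delta)^{2/3}$.

1) *Grading:* Put $x_0=-R$ and $x_{i+1}=x_i+h(x_i)$, with $h$ from (7), until a point $x_i\ge R$ is reached. These intervals and two half-lines form a partition $P^*$ of $\mathbb R$.

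2) *Coarsening:* Group consecutive bounded intervals of $P^*$ into blocks of length between $\frac12$ and $2$. Each half-line is also a block. For every product $J=J_1\times\dots\times J_d$ of blocks, put
$$m_J=\exp\Big(-\tfrac12\sum_j\xi_{J_j}^2\Big),\qquad H_J=\min\{\delta,(\varepsilon/m_J)^{1/4}\}.$$
If $J_j$ is bounded and $\delta\omega(\xi_{J_j})\le H_J$, divide it into $\lceil|J_j|/H_J\rceil$ equal intervals. Otherwise divide it as in $P^*$. Partition $J$ by the product of these divisions.

3) *Moment matching:* Form the GM of the resulting partition.

---

### A. Grading, Step 1

Let $\mathcal O$ be the algebra of smooth functions on $\mathbb R$ that, together with each derivative, grow at most polynomially. It contains $\omega$, and it is closed under differentiation and integration.

*Theorem 6 (Cancellation to order $r$):* For $r\ge5$ there are $p_1,\dots,p_{r-5}\in\mathcal O$, independent of $\delta$, such that the widths

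$$h=\delta\omega p,\qquad p=1+\sum_{j=1}^{r-5}\delta^jp_j, \tag{7}$$

give $\mathcal E_r(P^*)\le C\delta^r$ for all small $\delta$.

*Proof:* Let $\mathcal D_m$ be the set of operators $\sum_{k=3}^mq_k\partial^k$ with $q_k\in\mathcal O$. Define $T:\mathcal D_m\to\mathcal D_{m+1}$ by $TQ=(\partial-4x)\circ Q$. Since $\phi\omega^4$ is proportional to $e^{-2x^2}$,

$$(\phi\omega^4Qf)'=\phi\omega^4(TQ)f .$$

Put $K=r-4$ and let $\|f\|_r\le1$. We look for the functions $p_j$ together with operators $Q_j\in\mathcal D_{j+3}$ such that

$$\Phi=\delta^4\phi\,\omega^4\sum_{j=0}^{K-1}\delta^jQ_jf$$

satisfies, for $|x|\le R$ and $h=h(x)$,

$$e_{[x,x+h]}(f)=\Phi(x+h)-\Phi(x)+O\big(\delta^rh\,\phi(x)(1+|x|)^C\big). \tag{8}$$

For any choice of the $p_j$, we have $\frac12\le p\le2$ and $h(1+|x|)\le1$ on $[-R,R]$ once $\delta$ is small.

Expand $e_{[x,x+h]}(f)$ by Lemma 4. Expand the $i$th term of $\Phi(x+h)-\Phi(x)$ by Taylor's formula to order $K-i$. Its remainder involves at most $(i+3)+(K-i+1)=r$ derivatives of $f$. After division by $\delta^5\phi\omega^5$, we see that (8) holds if

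$$\sum_{m=5}^r(\delta\omega)^{m-5}p^m\mathcal L_m\equiv\sum_{i=0}^{K-1}\sum_{l=1}^{K-i}\delta^i(\delta\omega)^{l-1}\frac{p^l}{l!}\,T^lQ_i\pmod{\delta^K}. \tag{9}$$

The constant terms agree for $Q_0=-\partial^3/2880$, because $TQ_0=\mathcal L_5$. For $1\le j<K$, the coefficient of $\delta^j$ in (9) gives the equation

$$TQ_j-4p_j\mathcal L_5=Z_j, \tag{10}$$

where $Z_j\in\mathcal D_{j+4}$ is determined by the $p_i$ and $Q_i$ with $i<j$.

We have $T(q\partial^k)=q\partial^{k+1}+(q'-4xq)\partial^k$. Removing the highest derivative repeatedly, we can therefore write $Z_j=T\tilde Q+g\partial^3$ with $\tilde Q\in\mathcal D_{j+3}$ and $g\in\mathcal O$. Moreover, $T(p_jQ_0)=p_j\mathcal L_5+p_j'Q_0$. Hence (10) is solved by

$$p_j(x)=-720\int_0^xg,\qquad Q_j=\tilde Q+4p_jQ_0 .$$

This proves (8).

Now sum (8) over the bounded intervals of $P^*$. The values of $\Phi$ telescope, and the remainders add up to $O(\delta^r)$. The two end values of $\Phi$ and the two half-lines contribute $O(R^Ce^{-R^2/2})$, which is smaller than every power of $\delta$. □

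### B. Coarsening, Step 2

*Theorem 7 (Error and size):* For small $\delta$, the partition $P$ of Algorithm 1 is admissible. Its bounded boxes have $\Sigma_B\le\delta^2\mathrm I$, and its unbounded boxes have total weight at most $2de^{-R^2/2}$. As $\delta\to0$,

$$\mathcal E_r(P)\le\varepsilon\,\delta^{-o(1)},\qquad\#P\le\delta^{-d-o(1)}\Big(\frac{\delta^4}{\varepsilon}\Big)^{\frac{3d}{4d+12}}. \tag{11}$$

*Proof:* Every bounded side has length at most $2\delta$. The half-lines have $\sigma\le C/R$ by (3), and each has weight at most $e^{-R^2/2}$. This gives the first assertions.

The $d$-fold product of $P^*$ has error $O(\delta^r)$, as we see by applying Theorem 6 to one factor at a time. We compare $P$ with this product inside a set $J$.

If the division of $J_j$ is changed, then both the old and the new intervals have length at most $2H_J$. By (5), the two one-dimensional mixtures, each of mass $\alpha_{J_j}$, differ on a function $f$ by at most $CR\,\alpha_{J_j}H_J^4\|f\|_4$. Changing one factor at a time, we find that $J$ adds at most

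$$CR\,\gamma(J)H_J^4\le CR\,m_JH_J^4\le CR\varepsilon$$

to the error. There are $O(R^d)$ sets $J$, so the first bound in (11) follows.

An interval of $P^*$ in a bounded block $J_j$ has length at least $e^{-CR}\delta\omega(\xi_{J_j})$. Thus Step 2 divides $J_j$ into at most $e^{CR}/\max\{\delta\omega(\xi_{J_j}),H_J\}$ intervals. Put $u=\varepsilon/\delta^4\le1$. Since $\prod_j\omega(\xi_{J_j})=m_J^{3/4}$, the number of boxes in $J$ is at most

$$e^{CR}\delta^{-d}\min\Big\{m_J^{-3/4},\ \max\{1,(m_J/u)^{d/4}\}\Big\}.$$

Use the first entry of the minimum if $m_J\ge u^{d/(d+3)}$, and the second otherwise. In both cases it is at most $u^{-3d/(4d+12)}$. Finally, $R^de^{CR}=\delta^{-o(1)}$. □

## IV. Lower Bound for Box Partitions

In this section we show that no arrangement of boxes cancels more. We use a test function whose third derivative grows slightly more slowly than $e^{2x^2}$, the reciprocal of the weight $\phi\omega^4$ in Section III. On this function the error of every interval is positive, apart from a small term.

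### A. The test function

Fix $b\in(1,2)$. Let $\psi$ be smooth and convex, with $\psi'=1$ on $(-\infty,0]$ and $\psi(x)=bx^2$ for $x\ge1$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $L$, define

$$F(x)=\frac12\int_{-\infty}^x(x-y)^2e^{\psi(y)}\chi(y-L)\,\mathrm dy,\qquad\Lambda=e^{(b-1/2)L^2},\qquad W=[L,L+1].$$

Then $F'''(x)=e^{\psi(x)}\chi(x-L)$. Since $\psi'\ge1$,

$$0\le F\le e^\psi,\qquad F(x)\le e^{bL^2+CL}(1+x^2). \tag{12}$$

For $x\le L+1$ we also have $F(x)\ge e^{\psi(x-1)}/6$. Consequently,

$$F\phi\ge\Lambda e^{-CL}\ \text{ on }[L-1,L+1],\qquad\int F\phi\le\Lambda e^{CL}. \tag{13}$$

*Lemma 8 (One-sided error):* There are constants $C_0$ and $C$, independent of $L$ and $I$, with the following property. For all large $L$ and every interval $I$ with $\sigma_I\le\frac12$, the quantity

$$\Delta_I=\mathrm EF(X_I)-\mathrm EF(G_I)+C_0\sigma_I^4$$

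satisfies $\alpha_I\Delta_I\ge\Lambda e^{-CL^{3/2}}|I\cap W|^5$. In particular, $\Delta_I\ge0$.

*Proof:* See Appendix B. □

### B. Summation over the boxes

*Theorem 9 (Lower bound):* Let $0\le\theta<1$ and $r\ge0$. Uniformly over $P\in\mathcal P(M,\theta)$,

$$\mathcal E_r(P)\ge M^{-\beta(\theta)-o(1)}.$$

If $d=1$, the same holds for admissible partitions into at most $M$ intervals with $\sum_I\alpha_I\sigma_I^4\le CM^{-4\theta}$.

*Proof:* Let $f(x)=\prod_jF(x_j)$. For a box $B=I_1\times\dots\times I_d$, put

$$u_j=\mathrm EF(X_{I_j}),\qquad v_j=\mathrm EF(G_{I_j}),\qquad\tau_B=C_0\max_j\sigma_{I_j}^4 .$$

Then $0\le v_j\le u_j+\tau_B-\Delta_{I_j}$ and $\Delta_{I_j}\ge0$. Hence, for every $k$,

$$\prod_j(u_j+\tau_B)-\prod_jv_j\ge\Delta_{I_k}\prod_{j\ne k}u_j .$$

By (13), $\alpha_{I_j}u_j\ge\Lambda e^{-CL}|I_j\cap W|$. Choose $k$ so that $|I_k\cap W|$ is largest. Lemma 8 then gives

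$$\alpha_B\Big(\prod_j(u_j+\tau_B)-\prod_jv_j\Big)\ge\Lambda^de^{-CL^{3/2}}|B\cap W^d|^{1+4/d}.$$

The volumes $|B\cap W^d|$ add up to one, and there are at most $M$ of them. By convexity,

$$e_P(f)\ge\Lambda^de^{-CL^{3/2}}M^{-4/d}-S, \tag{14}$$

where

$$S=\sum_B\int_B\Big[\prod_j\big(F(x_j)+\tau_B\big)-\prod_jF(x_j)\Big]\mathrm d\gamma .$$

Fix a small $\eta>0$ and choose $L$ so that $\Lambda=M^{4(1-\theta)/d+\eta}$. Then $L^2\asymp\log M$ and $e^{CL^{3/2}}=M^{o(1)}$. Also

$$e^{bdL^2}=\Lambda^dM^\zeta,\qquad\zeta=\frac{4(1-\theta)+d\eta}{2b-1}.$$

We take $b$ so close to $2$, and $\eta$ so small, that $\zeta<2$.

The boxes with $\tau_B\le\tau:=C_0M^{-4\theta/d}$ contribute to $S$ at most

$$\Big(\int F\phi+\tau\Big)^d-\Big(\int F\phi\Big)^d\le\Lambda^{d-1}M^{-4\theta/d+o(1)}=\Lambda^dM^{-4/d-\eta+o(1)}.$$

The other boxes have total weight at most $M^{-6}$. By (12) and Hölder's inequality, they contribute at most $\Lambda^dM^{\zeta-6+o(1)}$. Since $\zeta-6<-4$, the term $S$ is negligible in (14). Under the alternative hypothesis for $d=1$, we have $S=C_0\sum_I\alpha_I\sigma_I^4\le C\Lambda M^{-4-\eta}$, which is also negligible. Thus $e_P(f)\ge\Lambda^dM^{-4/d-o(1)}$.

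It remains to make $f$ bounded. Let $\tilde f(x)=f(x)\prod_j\chi(|x_j|/L^2)$. Then $\tilde f\in C_b^\infty$ and $\|\tilde f\|_r\le e^{bdL^2+CL}$. By Jensen's inequality and admissibility,

$$\int e^{tx_j}\,\mathrm d\gamma_P\le e^{t^2/8}\sum_B\alpha_Be^{t(\mu_B)_j}\le e^{t^2},$$

and the same bound holds for $\gamma$. So both measures give mass at most $2de^{-L^4/4}$ to the set where $\tilde f\ne f$. By (12) and the Cauchy–Schwarz inequality, $|e_P(f-\tilde f)|\le e^{-L^3}$ for large $L$. This is smaller than every power of $M$.

Dividing $e_P(\tilde f)$ by $\|\tilde f\|_r$ gives $\mathcal E_r(P)\ge M^{-4/d-\zeta-o(1)}$. Now let $b\to2$ and $\eta\to0$. □

## V. Convergence Results of BGMA

In this section we combine the construction with the lower bound.

*Theorem 10 (Optimal rate for a given component width):* Let $d\ge1$, $0<\theta<1$ and $r\ge d\beta(\theta)/\theta$. Then

$$\inf_{P\in\mathcal P(M,\theta)}\mathcal E_r(P)=M^{-\frac4d-\frac43(1-\theta)+o(1)}.$$

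*Proof:* Theorem 9 is the lower bound. For the upper bound, note that $r\ge5$. Run Algorithm 1 with $\delta=M^{-\theta/d}$ and $\varepsilon=M^{-\beta(\theta)+\eta}$, where $\eta>0$ is small. Then $\delta^r\le\varepsilon\le\delta^4$ and

$$\delta^4/\varepsilon=M^{(1-\theta)\frac{4d+12}{3d}-\eta}.$$

By Theorem 7 there are at most $M^{1-3d\eta/(4d+12)+o(1)}$ boxes. Hence the partition lies in $\mathcal P(M,\theta)$ for large $M$, and its error is at most $M^{-\beta(\theta)+\eta+o(1)}$. Let $\eta\to0$. □

*Corollary 11 (Optimal exponent):* Call $\beta$ attainable if there are admissible partitions $P_M$ into at most $M$ boxes such that $e_{P_M}(f)=O(M^{-\beta})$ for every $f\in C_b^\infty$. The supremum of the attainable exponents is $\frac4d+\frac43$.

*Proof:* Theorem 10 with small $\theta$ and large $r$ attains every smaller exponent. Conversely, let $\beta$ be attainable. The uniform boundedness principle on the Fréchet space $C_b^\infty$ gives an $r$ with $\mathcal E_r(P_M)=O(M^{-\beta})$. Theorem 9 with $\theta=0$ then gives $\beta\le\beta(0)$. □

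For $d=1,2,3$ the optimal exponents are $16/3$, $10/3$ and $8/3$. Equal boxes give $4$, $2$ and $4/3$.

A *product partition* is a product of $d$ partitions of $\mathbb R$ into intervals. The partition of [2] is of this kind, and so is every box partition when $d=1$.

*Theorem 12 (Product partitions, every smoothness):* For every $r\ge0$, the infimum of $\mathcal E_r(P)$ over admissible product partitions with at most $M$ boxes is $M^{-\beta_r/d+o(1)}$, where

$$\beta_r=\min\Big\{r,\frac{16r}{3r+4}\Big\}.$$

Moreover, $\mathcal E_0(P)\ge c>0$ for all admissible box partitions, so their GMs never converge in the Lissack–Fu distance.

*Proof:* The last assertion is the case $r=0$ of Lemma 16 (Appendix C).

The error of a product partition lies between the largest error of its factors and the sum of their errors. Some factor has at most $M^{1/d}$ intervals. It therefore suffices to treat $d=1$. In this case Lemma 16 reads

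$$\mathcal E_r(P)\ge c\sum_I\alpha_I\sigma_I^r. \tag{15}$$

Let $r\le4$. By (3), $\sigma_I\ge c\alpha_I$, so $\mathcal E_r(P)\ge c\sum_I\alpha_I^{r+1}\ge cM^{-r}$. By (5), equal intervals on $[-\log M,\log M]$ and two half-lines give the matching upper bound.

Let $r\ge5$ and $\theta=16/(3r+4)$. Then $\beta(\theta)=r\theta=\beta_r$, so Theorem 10 gives the upper bound. For the lower bound we may assume that $\mathcal E_r(P)\le M^{-r\theta}$. By (15) and Jensen's inequality, $\sum_I\alpha_I\sigma_I^4\le CM^{-4\theta}$. The last part of Theorem 9 now applies. □

## VI. Convex Cells

A small box is skewed only by the slope of the density. A triangle is skewed by its own shape, and this skewness can be adjusted. In this section we show that the extra freedom removes the limit of Corollary 11.

*Theorem 13 (Every exponent with convex cells):* Let $d\ge2$ and $r\ge1$. For large $M$ there is an admissible partition $P$ into at most $M$ convex polyhedra with $\mathcal E_r(P)\le M^{-r/d+o(1)}$.

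*Proof:* For $r\le4$ use Theorem 12. Let $r\ge5$.

*A cube with adjustable third moments.* For a polytope $K$ with centroid $\bar u$, put $\mathcal T(K)=\int_K(u-\bar u)^{\otimes3}\mathrm du$. For a partition, let $\mathcal T$ be the sum over its cells. For a simplex with vertices $v_0,\dots,v_d$, the Dirichlet moment formula gives

$$\mathcal T(K)=c_d|K|\sum_i(v_i-\bar u)^{\otimes3},\qquad c_d=\frac2{(d+1)(d+2)(d+3)}.$$

Cut a simplex $S$ into two simplices at the point $(1-t)v_0+tv_1$, and let $\mathcal T_S(t)$ be the tensor of this partition. Evaluate it on the linear part of the barycentric coordinate of $v_1$. With $q=d+1$, the result is $c_d|S|$ times

$$t^4\Big(1-\frac3q+\frac2{q^2}\Big)+(1-t)\Big(1+t^3-\frac{3(1+t)(1+t^2)}q+\frac{2(1+t)^3}{q^2}\Big).$$

The derivative at $t=0$ is $4/q^2-1$, which is nonzero for $d\ge2$. Hence $\mathcal T_S'(t_0)\ne0$ for some $t_0\in(0,1)$.

An invertible linear map $\mathrm A$ changes this derivative into $|\det\mathrm A|\,\mathrm A^{\otimes3}\mathcal T_S'(t_0)$. The symmetric 3-tensors form an irreducible representation of $\mathrm{GL}_d(\mathbb R)$, of dimension $D=\binom{d+2}3$. So there are simplices $S_1,\dots,S_D$ whose derivatives at $t_0$ form a basis.

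Shrink and translate these simplices so that they are disjoint and lie in the half $u_1>0$ of the cube $[-\frac12,\frac12]^d$. Cut $S_l$ at $t_0+s_l$, and divide the rest of this half into fixed convex polytopes. Divide the other half by the image under $u\mapsto-u$ of the division at $s=0$. We obtain partitions $\Pi(s)$ of the cube, for small $s\in\mathbb R^D$. The map $s\mapsto\mathcal T(\Pi(s))$ vanishes at $0$ and has an invertible derivative there.

*The error of one cube.* Let $\|f\|_r\le1$. As in Lemma 4, when $\delta$, $\delta x$ and $s$ are small, the cells of $x+\delta\Pi(s)$ have total error

$$\delta^d\phi_d(x)\Big(\sum_{3\le|\nu|<r}\delta^{|\nu|}m_\nu(\delta x,\delta^2,s)\,\partial^\nu f(x)+O(\delta^r)\Big). \tag{16}$$

The functions $m_\nu$ are smooth near the origin. For $|\nu|=3$, the numbers $\nu!\,m_\nu(0,0,s)$ are the entries of $\mathcal T(\Pi(s))$.

*Choice of the parameters.* We take $s(x)=\sum_{j=1}^{r-4}\delta^js^{(j)}(x)$ with polynomial maps $s^{(j)}$. Let $g_\nu(x)$ be $\phi_d(x)$ times the Taylor polynomial in $\delta$, of degree $r-1-|\nu|$, of $m_\nu(\delta x,\delta^2,s(x))$. For each $\nu$, fix a multi-index $\pi(\nu)\le\nu$ of length three. We require

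$$\sum_{\nu:\,\pi(\nu)=\rho}(-\delta\partial)^{\nu-\rho}g_\nu=0\qquad\text{for all }|\rho|=3. \tag{17}$$

The left side is a polynomial in $\delta$ of degree at most $r-4$. Its constant term is $\phi_d\,m_\rho(0,0,0)=0$. Its coefficient of $\delta^j$ has the form

$$\phi_d\,\big(\partial_sm_\rho(0,0,0)\,s^{(j)}+z_{\rho,j}\big),$$

where $z_{\rho,j}$ is a polynomial determined by $s^{(1)},\dots,s^{(j-1)}$. The matrix $(\partial_sm_\rho(0,0,0))_{|\rho|=3}$ is invertible, so (17) can be solved recursively.

*Summation.* Let $R=(\log\frac1\delta)^{2/3}$. Use the cells $x+\delta\Pi(s(x))$ for $x\in\delta\mathbb Z^d\cap[-R,R]^d$. Cover the rest of the space by products of grid intervals and the two outer half-lines. For small $\delta$ this partition is admissible, and it has $O((R/\delta)^d)$ cells.

Sum (16) over the grid. Replacing $\phi_dm_\nu$ by $g_\nu$, adding the outer cells, and extending the sum to all of $\delta\mathbb Z^d$ each cost $O(\delta^r)$.

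The derivatives of $g_\nu\partial^\nu f$ up to order $r-|\nu|$ are bounded by a polynomial times $\phi_d$. The Euler–Maclaurin formula, applied in each coordinate, therefore gives

$$\delta^d\sum_{x\in\delta\mathbb Z^d}(g_\nu\partial^\nu f)(x)=\int g_\nu\partial^\nu f+O(\delta^{r-|\nu|}).$$

Thus $e_P(f)=\sum_\nu\delta^{|\nu|}\int g_\nu\partial^\nu f+O(\delta^r)$. The sum vanishes by (17) and integration by parts. Taking $\delta=M^{-1/d}\log M$ proves the theorem. □

## VII. Prediction and Update

In this section we carry the upper bound through single steps of a filter.

Suppose that the process noise in (1) is a GM with nonsingular covariances. If $|g|\le1$, then the function $x\mapsto\mathrm Eg(\mathrm F_{k-1}x+w_{k-1})$ has norm $\|\cdot\|_r\le C$ for every $r$. Hence one prediction step turns the weak error into an $L^1$ error of at most $C\mathcal E_r(P)$, where $C$ also depends on the model. The upper bounds above then hold for the predicted density in the Lissack–Fu distance.

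By a *moment-matched update* we mean applying Bayes' rule to the GM and replacing each updated component by the Gaussian with the same weight, mean and covariance.

*Corollary 14 (One update):* Let the prior be $\gamma$. Let the likelihood $e^{-V}\in C_b^\infty$ depend only on the $d$ split coordinates, and let $V$ and its derivatives up to order three grow at most polynomially. Then there are admissible partitions into at most $M$ boxes for which the moment-matched update of $\gamma_P$ gives the posterior expectation of every $f\in C_b^\infty$ with error at most

$$M^{-\frac4d-\frac4{2d+9}+o(1)}\|f\|_6 .$$

*Proof:* Use the partitions from the proof of Theorem 10, with $r=6$ and $\theta=(2d+6)/(2d+9)$. Then $\beta(\theta)=6\theta/d=\frac4d+\frac4{2d+9}$, so $\mathcal E_6(P)\le\delta^{6-o(1)}$.

Let $\|f\|_6\le1$. Testing with $e^{-V}f$ and $e^{-V}$ shows that the exact Bayes update of $\gamma_P$ has error at most $\delta^{6-o(1)}$. The components of the unbounded boxes have posterior weight $O(e^{-R^2/2})$.

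For a bounded box, write $x=\mu_B+\Sigma_B^{1/2}z$. For $|z|\le\delta^{-1/2}$,

$$V(x)-V(\mu_B)=q(z)+O(\delta^3R^C|z|^3),$$

where $q$ is quadratic with coefficients $O(\delta R^C)$. Larger $z$ contribute less than any power of $\delta$, because $e^{V(\mu_B)-V(x)}\le e^{CR^C}$.

Hence the updated density of $z$ is within $\delta^{3-o(1)}$ of the Gaussian density proportional to $\phi_de^{-q}$, in the norm $\int(1+|z|^3)|\cdot|\,\mathrm dz$. The means and covariances of these two densities differ by at most $\delta^{3-o(1)}$. So the updated density is also within $\delta^{3-o(1)}$ of its own moment-matched Gaussian, in the same norm.

Finally, $f(x)$ is a quadratic polynomial in $z$ plus $O(\delta^3|z|^3)$. Moment matching therefore changes its expectation by at most $\delta^{6-o(1)}$. □

The filter of [2] updates with a bank of extended Kalman filters. This adds a linearization error, and we do not claim the rate of Corollary 14 for that update.

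## VIII. Conclusion

We have determined the best convergence exponent of BGMA when its walls may be placed freely. For boxes that at least halve the standard deviations, and for smooth test functions, the supremum of the exponents is $4/d+4/3$, against $4/d$ for equal boxes. It is approached by widths proportional to $\phi^{3/4}$, with small corrections and a coarsening in the tails. For product partitions we have found the exponent at every smoothness. For $d\ge2$, convex cells attain the exponent $r/d$ for every $r$.

We have not determined the factors $M^{o(1)}$, or the value of $M$ at which grading begins to pay off. The optimal exponent over all admissible box partitions at a fixed $r\ge1$ also remains open for $d\ge2$.

## Appendix A
### Exponential Moment of a Truncated Gaussian

This appendix shows that an interval far in the tail, whatever its length, has a larger exponential moment than its Gaussian, for a suitable range of exponents. The upper end $4$ of this range is the coefficient $4$ in (6).

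*Lemma 15:* Let $2<\lambda<4$. There are $a_0,c>0$ such that every interval $I$ with left endpoint $a\ge a_0$ satisfies

$$\Gamma:=\log\mathrm Ee^{\lambda a(X-\mu)}-\tfrac12\lambda^2a^2\sigma^2\ge c(a\sigma)^4 .$$

*Proof:* The variable $Y=a(X-a)$ has variance $(a\sigma)^2$. Its density is proportional to $e^{-y-y^2/(2a^2)}$ on $[0,\ell]$, where $\ell=a|I|$. It suffices to prove that $\liminf\Gamma/(a\sigma)^4>0$ along every sequence with $a\to\infty$ and $\ell\to\ell_*\in[0,\infty]$.

Let $\ell_*=\infty$. Then the mean and variance of $Y$ tend to $1$, while $\mathrm Ee^{\lambda Y}\to\infty$ by Fatou's lemma.

Let $\ell_*=0$. Then $Y/\ell$ is the variable $U$ of Lemma 4, with $s=\ell$ and $t=\ell^2/a^2$. Its third cumulant is $\ell/120+O(\ell^2)$, and its fourth is $-1/120+O(\ell)$. Therefore

$$\Gamma=\ell^4\,\frac{\lambda^3(4-\lambda)}{2880}+O(\ell^5),$$

while $a\sigma\le\ell$.

Let $0<\ell_*<\infty$. The cumulant generating function of the uniform law on $[-\ell_*/2,\ell_*/2]$ is

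$$K(t)=\log\frac{\sinh(\ell_*t/2)}{\ell_*t/2}=\sum_{j\ge1}\log\Big(1+\frac{\ell_*^2t^2}{4\pi^2j^2}\Big).$$

By dominated convergence, $\Gamma$ tends to

$$K(\lambda-1)-K(-1)-\lambda K'(-1)-\tfrac12\lambda^2K''(-1).$$

Put $k=\ell_*^2/(\ell_*^2+4\pi^2j^2)$ and $z=\lambda(\lambda-2)>0$. The $j$th term of the series contributes

$$\log(1+kz)-kz+2k^2\lambda^2\ge k^2\big(2\lambda^2-\tfrac12z^2\big)=\tfrac12k^2\lambda^3(4-\lambda)>0 .$$

So the limit of $\Gamma$ is positive, and $a\sigma$ is bounded. □

## Appendix B
### Proof of Lemma 8

Let $a\ge-\infty$ be the left endpoint of $I$. Since $X$ and $G$ have the same first two moments,

$$D(x):=\tfrac12\mathrm E(X-x)_+^2-\tfrac12\mathrm E(G-x)_+^2=\tfrac12\mathrm E(x-G)_+^2-\tfrac12\mathrm E(x-X)_+^2. \tag{18}$$

By Fubini's theorem, $\mathrm EF(X)-\mathrm EF(G)=\int F'''D$. Use the first form of (18) for $x\ge\mu$ and the second for $x\le\mu$. Together with (4), this gives

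$$\int D=\frac\kappa6,\qquad\int|x-\mu|\,|D(x)|\,\mathrm dx\le C\sigma^4. \tag{19}$$

The first form also gives $D(x)\ge-e^{-(x-\mu)^2/(2\sigma^2)}$ for $x\ge\mu$. Hence, for $y\ge\max\{1,\mu\}$,

$$\int_y^\infty F'''D\ge-\int_y^\infty e^{bx^2-(x-\mu)^2/(2\sigma^2)}\,\mathrm dx. \tag{20}$$

Fix $\lambda\in(2b,4)$, and then a large $a_0$ for which Lemma 15 holds. Assume that $L-\sqrt L\ge a_0+2$.

*1) Intervals with $a<a_0$.* By (3), $\mu\le a_0+1$. Take $y=a_0+2$. Since $1/(2\sigma^2)\ge2$, the integrand in (20) is at most

$$e^{bx^2-2(x-a_0-1)^2}\,e^{2-1/(2\sigma^2)}.$$

Because $b<2$, its integral is at most $C\sigma^4$.

For all $x$ we have $|F'''(x)\mathbf 1_{x\le y}-e^{\psi(\mu)}|\le C|x-\mu|$. So (19) gives

$$\int_{-\infty}^yF'''D=\tfrac16e^{\psi(\mu)}\kappa+O(\sigma^4).$$

This is $O(\sigma^4)$ by (4), because $\xi\le|\mu|$ and $(1+|\mu|)e^{\psi(\mu)}$ is bounded for $\mu\le a_0+1$. Hence $\int F'''D\ge-C\sigma^4$.

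*2) Intervals with $a\ge a_0$.* By (3), $\sigma\le C/a$ and $0\le\mu-a\le\sqrt3\sigma$. Take $y=\lambda a/(2b)$. If $a_0$ is large, then $x-\mu\ge cx$ for $x\ge y$, and the exponent in (20) is at most $-c^2x^2/(4\sigma^2)$. So the integral in (20) is again at most $C\sigma^4$.

Let $p$ and $g$ be the densities of $X$ and $G$. Then $D'''=g-p$ almost everywhere. This difference is positive outside $I$. Inside $I$ the function $\log(g/p)$ is a strictly concave quadratic, since $\sigma<1$. Thus $D'''$ changes sign at most four times.

The functions $D''$, $D'$ and $D$ vanish at $\pm\infty$. By Rolle's argument, each has fewer sign changes than its derivative. Hence $D$ changes sign at most once. By (18), it is positive on $(-\infty,a]$. It follows that

$$\Psi(z)=\int_{-\infty}^ze^{\lambda a(x-\mu)}D(x)\,\mathrm dx$$

first increases and then, possibly, decreases.

On $[a-\sigma,a]$ we have $D\ge c\sigma^2$ and $e^{\lambda a(x-\mu)}\ge c$, so $\Psi(a)\ge c\sigma^3$. By Lemma 15,

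$$\Psi(\infty)=(\lambda a)^{-3}\big(\mathrm Ee^{\lambda a(X-\mu)}-e^{\lambda^2a^2\sigma^2/2}\big)\ge c\sigma^4 .$$

Consequently $\Psi\ge0$ everywhere, and $\Psi\ge c\sigma^4$ on $[a,\infty)$.

The function $v(x)=F'''(x)e^{-\lambda a(x-\mu)}\mathbf 1_{x\le y}$ is nonincreasing, because $\psi'\le\psi'(y)=\lambda a$ on $(-\infty,y]$. So there is a positive measure $m$ with $v(x)=m([x,\infty))$. By Fubini's theorem,

$$\int_{-\infty}^yF'''D=\int\Psi\,\mathrm dm\ge c\sigma^4v(a)\ge c\sigma^4F'''(a).$$

We can now choose $C_0$ so that $\Delta_I\ge0$ in both cases, and so that

$$\Delta_I\ge c\sigma^4F'''(a)\qquad\text{when }a\ge a_0. \tag{21}$$

*3) Intervals that meet $W$.* Let $|I\cap W|>0$, so that $a<L+1$.

Suppose that $a\ge L-\sqrt L$. By (3), $\alpha\ge c\phi(a)\sigma$ and $\sigma\ge c|I\cap W|/L$. Then (21) gives

$$\alpha\Delta_I\ge c\sigma^5e^{(b-1/2)a^2}\ge\Lambda e^{-CL^{3/2}}|I\cap W|^5 .$$

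Suppose that $a<L-\sqrt L$. Then $I\supset(L-1,L)$, and (13) gives $\alpha\mathrm EF(X)\ge\Lambda e^{-CL}$.

If $a<a_0$, then $\mathrm EF(G)\le\mathrm Ee^{\psi(G)}\le C$, because $\mu\le a_0+1$ and $2b\sigma^2\le b/2<1$. If $a\ge a_0$, then $\sigma\le C/a$ and $\mu\le a+C/a$, so

$$\mathrm EF(G)\le C\,\mathrm Ee^{bG^2}=\frac{C}{\sqrt{1-2b\sigma^2}}\exp\Big(\frac{b\mu^2}{1-2b\sigma^2}\Big)\le Ce^{ba^2},$$

while $\alpha\le e^{-a^2/2}$. In both cases

$$\alpha\mathrm EF(G)\le Ce^{(b-1/2)(L-\sqrt L)^2}=o(\Lambda e^{-CL}).$$

Thus $\alpha\Delta_I\ge\frac12\Lambda e^{-CL}$ for large $L$, which is enough because $|I\cap W|\le1$. □

## Appendix C
### Overshoot of a Component

This appendix shows that each weighted component exceeds the original density somewhere in its own box. The other components are positive and cannot cancel this excess.

*Lemma 16:* For every $r\ge0$ and every admissible box partition $P$,

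$$\mathcal E_r(P)\ge c\sum_{B=I_1\times\dots\times I_d\in P}\alpha_B\min_j\sigma_{I_j}^r .$$

*Proof:* Let $\sigma_I\le\frac12$, and let $p$ be the density of $(X_I-\mu_I)/\sigma_I$. We claim that the support of $p$ contains an interval of length $c_1$ on which $\phi-p\ge c_1$, where $c_1>0$ is an absolute constant.

Otherwise there are such densities $p_k$ for which the claim fails with $c_1=1/k$. They are log-concave and standardized, so they have uniformly exponential tails. A subsequence therefore converges weakly to a law with mean $0$ and variance $1$. Such a limit has a log-concave density $p_*$, and the densities converge almost everywhere [15, Prop. 2]. By concavity of the logarithms, the convergence is locally uniform on the interior $J$ of the support of $p_*$.

Since $(\log p_k)''\ge-\frac14$, the function $\log p_*(z)+z^2/8$ is convex on $J$. In particular, $p_*\ne\phi$.

Suppose that $p_*\ge\phi$ throughout $J$. Then $J\ne\mathbb R$, so some polynomial $q$ of degree at most two is positive on $J$ and negative outside its closure. This gives $\int q\,(p_*-\phi)>0$, although the moments up to order two agree. Hence $\phi>p_*$ at some point of $J$. Locally uniform convergence now contradicts the choice of the $p_k$, and the claim is proved.

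Apply the claim in each coordinate. Every box $B$ contains a box $B'$ with sides $c_1\sigma_{I_j}$ on which the density of $\alpha_B\mathrm N(\mu_B,\Sigma_B)$ exceeds $\phi_d$ by at least $c_1^d\alpha_B/\prod_j\sigma_{I_j}$. The density of $\gamma_P$ exceeds it by at least as much.

Place on each $B'$ a rescaled copy of a fixed nonnegative smooth bump, with height $\min_j\sigma_{I_j}^r$. The supports are disjoint, so the sum $f$ of these bumps satisfies $\|f\|_r\le C$. It also satisfies $-e_P(f)\ge c\sum_B\alpha_B\min_j\sigma_{I_j}^r$. □
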